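# Ordinal Time Limit Bounds and Validity in Alternating-Time Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\Gamma$-bounded game-theoretic semantics for Alternating-Time Temporal Logic (ATL), the players announce time limits below a fixed ordinal $\Gamma$. We determine how validity over all concurrent game models depends on this bound, allowing different temporal operators to have different bounds. Two finite tuples of non-zero bounds give the same validities if and only if they generate isomorphic structures under $1$, ordinal addition and left subtraction. In particular, when a single bound is used, all infinite ordinals give the same validities, although no two of them give the same notion of truth. We also show that satisfiability is EXPTIME-complete for every fixed tuple containing an infinite bound. It remains so when bounds below $\varepsilon_0$ are part of the input, in Cantor normal form with binary coefficients.

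## 1 Introduction

The logic ATL of Alur, Henzinger and Kupferman [2] describes what coalitions of agents can enforce in *concurrent game models*. Goranko, Kuusisto and Rönnholm [7] gave it several systems of *game-theoretic semantics* (GTS), in which Eloise and Abelard dispute the truth of a formula. In their *$\Gamma$-bounded* GTS, the player responsible for ending a temporal subgame announces an ordinal below $\Gamma$ and lowers it after each transition. They showed that on any given model a large enough $\Gamma$ yields the standard semantics, and that no fixed $\Gamma$ does so on all models.

In fact no two bounds yield the same truth relation, so there is a proper class of semantics for one language. Here we ask *which properties of the time limit bounds are reflected in the valid formulae*. Do the validities show whether $\Gamma$ is a limit ordinal, or whether it is countable? If several bounds are used together, which relations between them do the validities show?

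One might expect a lot to be visible, since a short formula says that the time needed to reach $p$ is exactly $\Gamma$. For $\Gamma=\omega_1$ this formula has only uncountable models. We show, however, that the validities record precisely the equations between the bounds that can be written with $1$, addition and left subtraction. For a single infinite bound, these equations do not depend on the bound. Thus $\omega$, $\omega+1$ and $\omega_1$ all give the same logic.

The closest earlier works are the following.

- The case $\Gamma=\omega$, called *finitely bounded semantics*, was studied for CTL in [8] and for ATL in [9]. These papers prove EXPTIME-completeness by tableaux with symbolic time limits, and [9] gives an infinitary axiomatization. We extend the complexity result to arbitrary ordinals and to several bounds at once.
- Finite bounds on individual CTL operators go back to [4].
- Ordinal bounds for the modal $\mu$-calculus were introduced in [12] and, with one ordinal for each operator, in the *countdown $\mu$-calculus* [13], where decidability of satisfiability was left as a conjecture. Our clock games are close to the countdown games of [13]. The essential restriction here is that every running clock decreases in every round.
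- Pumping arguments bound closure ordinals in [1] and waiting times in [14]. Proposition 3.4 uses an argument of this kind, together with the breakpoint idea of [16]. In our setting both players have ordinal clocks, and each must outlast the clocks of the other.
- The construction of models by voting is adapted from [6, 17].

The main contributions are the classification of tuples of bounds by their validities (Theorem 5.2) and the decision procedure (Theorem 4.4). Both rest on a result about games on finite graphs with ordinal clocks (Theorem 3.5).

Section 2 fixes the language and the ordinal arithmetic. Section 3 analyses clock games, and Section 4 applies them to satisfiability. Section 5 shows that the logic detects every difference in the additive relations between bounds, which completes the classification. Two technical proofs are given in the appendix.

## 2 Preliminaries

### 2.1 ATL with time limit bounds

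Fix a finite non-empty set $\mathrm{Agt}$ of agents and an infinite set of proposition symbols. A **concurrent game model** (CGM) has a non-empty set $\mathrm{St}$ of states, a valuation, a non-empty set of actions for each agent at each state, and an outcome state for each action profile at each state. The outcomes at $q$ are the **successors** of $q$. Validity and satisfiability refer to all CGMs, of any cardinality.

For $A\subseteq\mathrm{Agt}$ and $Z\subseteq\mathrm{St}$, let $\langle A\rangle Z$ be the set of states where $A$ has a joint action all of whose outcomes lie in $Z$. Put $[A]Z=\mathrm{St}\setminus\langle A\rangle(\mathrm{St}\setminus Z)$. We call $\langle A\rangle$ and $[A]$ **modalities** and let $\bigcirc$ range over them. Each modality is monotone and fixes $\emptyset$ and $\mathrm{St}$. We write $\Box$ for $\langle\emptyset\rangle=[\mathrm{Agt}]$ and $\Diamond$ for its dual.

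**Definition 2.1.** A **bound** is a non-zero ordinal or $\infty$. With $\Gamma$ ranging over bounds, formulae are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid \mathsf U_\bigcirc^\Gamma(\varphi,\varphi)\mid \mathsf R_\bigcirc^\Gamma(\varphi,\varphi).$$
The truth set $\|\varphi\|$ is defined as usual in the first five cases. Given $\bigcirc$, $\psi$ and $\theta$, put
$$f(Z)=\|\theta\|\cup(\|\psi\|\cap\bigcirc Z),\qquad f^\gamma=\bigcup_{\xi<\gamma}f(f^\xi),$$
$$g(Z)=\|\theta\|\cap(\|\psi\|\cup\bigcirc Z),\qquad g^\gamma=\bigcap_{\xi<\gamma}g(g^\xi).$$
Thus $f^0=\emptyset$ and $g^0=\mathrm{St}$. Let $f^\infty$ be the least fixed point of $f$, and $g^\infty$ the greatest fixed point of $g$. The **until-formula** $\mathsf U_\bigcirc^\Gamma(\psi,\theta)$ has truth set $f^\Gamma$, and the **release-formula** $\mathsf R_\bigcirc^\Gamma(\psi,\theta)$ has truth set $g^\Gamma$. Such a formula is **bounded** if $\Gamma\ne\infty$.

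For $\bigcirc=\langle A\rangle$, the last three constructs are the ATL operators $\langle\!\langle A\rangle\!\rangle\mathsf X$, $\langle\!\langle A\rangle\!\rangle\mathsf U$ and $\langle\!\langle A\rangle\!\rangle\mathsf R$. Those with $[A]$ are definable from them, since negation exchanges $\langle A\rangle$ with $[A]$ and $\mathsf U^\Gamma$ with $\mathsf R^\Gamma$.

Using $\infty$ everywhere gives the standard semantics. Using one ordinal $\Gamma$ everywhere gives the $\Gamma$-bounded GTS of [7]. Indeed, by induction on $\gamma$, the verifier wins the embedded game of [7] with time limit $\gamma$ exactly from $f(f^\gamma)$ for until, and from $g(g^\gamma)$ for release. The limit $\gamma<\Gamma$ is chosen by the verifier in the first case and by the falsifier in the second.

For $\alpha\le\beta$, let $-\alpha+\beta$ be the unique $\gamma$ with $\alpha+\gamma=\beta$. If $\tau$ is an until- or release-formula with ordinal bound $\Gamma$, put $\ell(\tau)=-1+\Gamma$. Let $\tau[\beta]$ be $\tau$ with its outermost bound changed to $1+\beta$, so that $\tau=\tau[\ell(\tau)]$. Definition 2.1 gives the following equivalences, for until and release respectively:
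$$\tau[\beta]\ \equiv\ \theta\vee\Big(\psi\wedge\bigvee_{\gamma<\beta}\bigcirc\tau[\gamma]\Big),\tag{1}$$
$$\tau[\beta]\ \equiv\ \theta\wedge\Big(\psi\vee\bigwedge_{\gamma<\beta}\bigcirc\tau[\gamma]\Big).\tag{2}$$
Since $\Box$ preserves intersections, $g^\omega$ is a fixed point of $g$ when $\bigcirc=\Box$. Hence
$$\mathsf R_\Box^\Gamma(\psi,\theta)\equiv \mathsf R_\Box^\infty(\psi,\theta)\quad\text{for infinite }\Gamma.\tag{3}$$

A **$k$-schema** is a formula in which every bound is $\infty$ or one of the variables $x_1,\dots,x_k$. It is valid, or satisfiable, **under** a tuple $\bar\Gamma=(\Gamma_1,\dots,\Gamma_k)$ of non-zero ordinals if it becomes so when each $x_i$ is replaced by $\Gamma_i$.

### 2.2 Additive types

**Definition 2.2.** Let $\mathrm{cl}(\bar\Gamma)$ be the least set that contains $1,\Gamma_1,\dots,\Gamma_k$ and is closed under $\alpha+\beta$ and, for $\alpha<\beta$, under $-\alpha+\beta$. Two $k$-tuples $\bar\Gamma$ and $\bar\Delta$ have the same **additive type** if there is a bijection $h:\mathrm{cl}(\bar\Gamma)\to\mathrm{cl}(\bar\Delta)$ with $h(1)=1$, $h(\Gamma_i)=\Delta_i$ and $h(\alpha+\beta)=h(\alpha)+h(\beta)$.

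Such a bijection also preserves order and left subtraction.

**Definition 2.3.** A **scale** is a sequence of ordinals $\delta_0,\dots,\delta_d$ with $\delta_0=1$ and $\delta_{i-1}+\delta_i=\delta_i$ for $1\le i\le d$. An ordinal has **coordinates** $(n_d,\dots,n_0)\in\mathbb N^{d+1}$ in this scale if it equals $\delta_d\cdot n_d+\dots+\delta_0\cdot n_0$.

If $\kappa$ is a finite sum of terms $\delta_j$ with $j<i$, then $\kappa+\delta_i=\delta_i$, and so $\kappa<\delta_i$. It follows that coordinates, when they exist, are unique.

**Lemma 2.4.** *For every $k$-tuple $\bar\Gamma$, the set $\mathrm{cl}(\bar\Gamma)$ contains a scale with $d\le k$ in which all $\Gamma_i$ have coordinates. Tuples of the same additive type have the same coordinates in suitable scales.*

*Proof.* We run Euclid's algorithm on the list $1,\Gamma_1,\dots,\Gamma_k$. While it has entries $\alpha<\beta$ with $\alpha+\beta\neq\beta$, replace $\beta$ by $-\alpha+\beta$. The new entry is non-zero and smaller than $\beta$, so the process terminates. The entry $1$ never changes, and every $\Gamma_i$ remains a finite sum of entries.

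At the end, the distinct entries in increasing order form a scale. In a sum of them, a term followed by a larger one may be deleted, and doing this repeatedly produces coordinates. A bijection as in Definition 2.2 maps this scale to a scale and preserves coordinates. ∎

## 3 Clock games

In this section we study games on finite graphs in which both players must keep lowering ordinals. We show that the winner depends only on the coordinates of the initial values.

### 3.1 Timed and untimed games

**Definition 3.1.** An **arena** consists of:

- a finite set of positions, divided between Eloise and Abelard, one of which is initial;
- a finite set of moves, each leading from a position of one player to a position of the other;
- a finite family of **target sets** of positions;
- a finite set of **clocks**, each owned by one of the players.

Every move of a player carries, for each clock of that player, one of the instructions *stop*, *restart* and *run*.

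Given an ordinal **length** $\ell(c)\ge0$ for each clock $c$, the **clock game** is played as follows. Initially $c$ has value $\ell(c)$. The player in turn chooses a move and gives each of her or his clocks $c$ a new value. This value must be $\ell(c)$ for *stop*, below $\ell(c)$ for *restart*, and below the present value for *run*. A player who cannot do this loses. Eloise wins an infinite play if and only if it visits every target set infinitely often. Strategies may depend on the whole history.

We say that *stop* and *restart* **interrupt** a clock. A **lap** of $c$ in a play is a maximal non-empty sequence of successive moves of its owner in which no move stops $c$ and all moves except possibly the first have the instruction *run* for $c$. Values decrease along a lap, so all laps in a clock game are finite.

**Definition 3.2.** An arena is **graded** if each clock has a **level** in $\{1,\dots,d\}$. The **untimed game** on a graded arena is played without clock values, and a player who has no move loses. Infinite plays are decided as follows.

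- If there is an infinite lap, consider the least level that has one. Among the infinite laps of this level, take one that begins first. Its owner loses.
- If there is no infinite lap, the target sets decide as in Definition 3.1.

Laps that begin at the same move have the same owner, so the first clause is unambiguous.

**Lemma 3.3.** *One of the players has a finite-memory winning strategy in the untimed game. If the arena has size $V$, and has $m$ clocks and target sets in total, then the winner can be computed in time $2^{(m+\log V)^{O(1)}}$.*

*Proof.* Recording the order in which the current laps began turns the game into a Muller game. The details are in the appendix. ∎

### 3.2 Choosing the ordinals

The next proposition is the key step. When a player starts a clock, she can cover the opponent's older clocks of the same level by copying their values. She then needs only a fixed reserve against clocks of lower levels. The reserve is added on the *left*, where it is absorbed.

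**Proposition 3.4.** *Let $\delta_0,\dots,\delta_d$ be any scale, and give each clock of level $i$ in a graded arena the length $\delta_i$. Then the winner of the untimed game also wins the clock game.*

*Proof.* Let $\mathbf P$ have a finite-memory winning strategy $\sigma$ in the untimed game. Let $N-1$ be the number of pairs consisting of a position and a memory state. In the clock game, $\mathbf P$ chooses moves according to $\sigma$. We describe the values to be chosen along a lap $L$ of a clock of $\mathbf P$ of level $i$. Put
$$\eta=\delta_{i-1}+1,\qquad \kappa=\eta\cdot N,$$
so that $\kappa+\delta_i=\delta_i$.

*First stage.* Call a lap of the opponent *open* if it contains the opponent's latest move. The first stage of $L$, which may be empty, lasts while the opponent has an open lap of level $i$ that began before $L$. Let $y$ be the largest present value of a clock in such a lap. Then $\mathbf P$ chooses $\kappa+y$.

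We have $y<\delta_i$, and hence $\kappa+y<\delta_i$. Between two successive moves of this stage, the opponent lowers each of these clocks whose lap stays open. So $y$ decreases, and so does $\kappa+y$.

*Second stage.* Call the opponent's clocks of level below $i$ *small*. Divide the remaining moves of $L$ into consecutive blocks, numbered from $1$. If a block begins at a move $s$, the next block begins at the first later move of $L$ by which every small clock has been interrupted since $s$.

At a move in block $j$, let $z$ be the largest present value of a small clock that has not been interrupted since the block began. If there are no small clocks, each block is a single move and we put $z=0$. Provided that $j\le N$, the player $\mathbf P$ chooses
$$\eta\cdot(N-j)+z.$$
Since $z\le\delta_{i-1}<\eta$, this value is below $\kappa$, and it decreases when a new block begins. It also decreases within a block, because $z$ does.

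*Block $N+1$ never begins.* Otherwise two of the blocks $2,\dots,N+1$ begin with the same position and memory state. Repeating the part of the play between these two points forever gives a play of the untimed game that follows $\sigma$. In this play:

- the lap $L$ is infinite, since the repeated moves of $\mathbf P$ belong to $L$ and do not include its first move;
- every small clock is interrupted infinitely often, since the repeated part includes a whole block;
- every lap of the opponent that has level $i$ and began before $L$ is finite, since the first stage is over.

The lap that decides the play therefore belongs to $\mathbf P$. This contradicts the choice of $\sigma$.

Treating every lap of every clock in this way, $\mathbf P$ is never stuck. An infinite play of the clock game has no infinite laps, so it is decided by the target sets in both games. Since it follows $\sigma$, it is won by $\mathbf P$. ∎

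We now pass to arbitrary lengths.

**Theorem 3.5.** *Let each clock of an arena $\mathcal A$ be assigned a tuple in $\mathbb N^{d+1}$. There is a graded arena $\mathcal A'$ with the following property. For every scale $\delta_0,\dots,\delta_d$, the winner of the untimed game on $\mathcal A'$ wins the clock game on $\mathcal A$ whose lengths have the assigned coordinates.*

*The construction multiplies the number of clocks by $d$ and the number of positions by $\prod_c(m_c+1)$, where $m_c$ is the sum of the coordinates of $c$.*

*Proof.* For a clock $c$, write $\ell(c)=\delta_{i_1}+\dots+\delta_{i_m}$, where $m=m_c$ and $i_1\ge\dots\ge i_m$. These subscripts depend only on the coordinates. Every ordinal below $\ell(c)$ is uniquely of the form
$$\delta_{i_1}+\dots+\delta_{i_{j-1}}+\xi,\qquad 1\le j\le m,\quad \xi<\delta_{i_j},$$
and these ordinals are ordered lexicographically by $(j,\xi)$. Call $j$ the *index* of the ordinal, and give $\ell(c)$ itself the index $m+1$.

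A position of $\mathcal A'$ is a position of $\mathcal A$ together with an index for each clock, initially $m+1$. Target sets ignore the indices. Each clock $c$ is replaced by clocks $c_1,\dots,c_d$ with the same owner, where $c_i$ has level $i$. A move of $\mathcal A'$ is a move of $\mathcal A$ together with a new index $j'$ for each clock of the mover. If the old index is $j$, we require:

- $j'=m+1$ for *stop*;
- $j'\le m$ for *restart*;
- for *run*, either $j'<j$, or else $j'=j\le m$ and $i_j>0$.

In the very last alternative, $c_{i_j}$ receives the instruction *run*. In all other cases with $j'\le m$ and $i_{j'}>0$, the clock $c_{i_{j'}}$ receives *restart*. The remaining clocks among $c_1,\dots,c_d$ receive *stop*.

Give $c_i$ the length $\delta_i$. Then $c_{i_j}$ holds the component $\xi$ when $i_j>0$, while $\xi=0$ is forced when $i_j=0$. Hence the legal choices in the clock games on $\mathcal A$ and $\mathcal A'$ correspond bijectively, and corresponding plays have the same winner. Proposition 3.4 now applies. ∎

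## 4 Analysing satisfiability

### 4.1 Satisfiability games

A formula is in **normal form** if negation occurs only in front of proposition symbols, $[\mathrm{Agt}]$ does not occur, and every operator $\mathsf R_\Box$ has a finite bound or the bound $\infty$. By duality, the identity $[\mathrm{Agt}]=\langle\emptyset\rangle$ and (3), each formula has an equivalent normal form of linear size.

Let $\varphi$ be in normal form, and let $\mathrm{Sub}$ be the set of subformulae of $\Box\varphi$. Let $T\subseteq\mathrm{Sub}$ consist of the formulae $\bigcirc\psi$ and the until- and release-formulae. Each $\tau\in T$ has an outermost modality $\bigcirc_\tau$. A set $S\subseteq T$ is **compatible** if:

- its members with modalities of the form $\langle A\rangle$ have pairwise disjoint coalitions;
- at most one member has a modality of the form $[B]$, and in that case all the former coalitions are contained in $B$.

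**Definition 4.1.** The **satisfiability game** for $\varphi$ is the following clock game.

*Positions and moves.* Eloise's positions are the sets $S\subseteq T$, and the initial position is $\{\Box\varphi\}$. From $S$ she moves to a pair $(S,H)$, where $H\subseteq\mathrm{Sub}$ satisfies the following conditions.

1. $H$ contains no pair $p,\neg p$. It contains both conjuncts of each of its conjunctions and a disjunct of each of its disjunctions.
2. If $\bigcirc\psi\in S$, then $\psi\in H$.
3. If $\mathsf U_\bigcirc^\Gamma(\psi,\theta)\in S\cup H$, then $\theta\in H$ or $\psi\in H$.
4. If $\mathsf R_\bigcirc^\Gamma(\psi,\theta)\in S\cup H$, then $\theta\in H$.

The set $D=D(S,H)$ of **demands** consists of the formulae $\bigcirc\psi\in H$, the formulae $\mathsf U_\bigcirc^\Gamma(\psi,\theta)\in S\cup H$ with $\theta\notin H$, and the formulae $\mathsf R_\bigcirc^\Gamma(\psi,\theta)\in S\cup H$ with $\psi\notin H$. From $(S,H)$, Abelard moves to any compatible $S'\subseteq D$.

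*Clocks.* Each bounded until-formula $\tau$ is a clock of Eloise of length $\ell(\tau)$. Its instruction is *run* if $\tau\in D\cap S$, *restart* if $\tau\in D\setminus S$, and *stop* otherwise.

Each bounded release-formula $\tau$ is a clock of Abelard of length $\ell(\tau)$. Its instruction is *restart* if $\tau\in S'\cap H$, *run* if $\tau\in S'\setminus H$, and *stop* otherwise.

*Target sets.* Each until-formula $\tau$ with bound $\infty$ gives the target set $\{S\subseteq T\mid\tau\notin S\}$.

Intuitively, $H$ lists formulae claimed to be true at the present state, and $S$ lists obligations inherited from the previous state. One clock per formula suffices, because the oldest copy of an until-obligation and the newest copy of a release-obligation are the strongest ones.

**Proposition 4.2.** *A formula in normal form is satisfiable if and only if Eloise wins its satisfiability game.*

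*Proof.* Given a model, Eloise follows a path in it and chooses clock values by (1). Conversely, the plays of a winning strategy form a model in which the agents vote on Abelard's next move. The full proof is in the appendix. ∎

### 4.2 Invariance and complexity

**Proposition 4.3.** *If $\bar\Gamma$ has the same coordinates in one scale as $\bar\Delta$ has in another, then the same schemata are satisfiable under $\bar\Gamma$ and under $\bar\Delta$.*

*Proof.* The coordinates determine which bounds are finite and which are equal. Hence the normal forms of the two instances of a schema give isomorphic arenas. The ordinal $-1+\Gamma_i$ is $\Gamma_i$ if $\Gamma_i$ is infinite, and $\Gamma_i-1$ otherwise. So corresponding clocks have lengths with the same coordinates. By Theorem 3.5 the two games have the same winner, and Proposition 4.2 applies. ∎

**Theorem 4.4.** *The following problems are EXPTIME-complete.*

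1. *Satisfiability of schemata under any fixed tuple $\bar\Gamma$. If some $\Gamma_i$ is infinite, this also holds for schemata without $\infty$.*
2. *Satisfiability of formulae whose ordinal bounds are below $\varepsilon_0$ and are written in iterated Cantor normal form with binary coefficients.*

*Proof.* In the first case, fix a scale by Lemma 2.4. In the second, use $1,\omega^{e_1},\dots,\omega^{e_d}$, where $e_1<\dots<e_d$ are the non-zero exponents in the Cantor normal forms of the bounds. These exponents can be sorted in polynomial time.

For an input of size $n$, the satisfiability game has $2^{O(n)}$ positions and $O(n)$ clocks and target sets. Moreover $d=O(n)$ and $m_c\le2^{O(n)}$. Thus the arena $\mathcal A'$ of Theorem 3.5 has size $2^{O(n^2)}$ and $O(n^2)$ clocks. Lemma 3.3 gives the upper bound.

Satisfiability for CTL with only the temporal operators $\mathsf{AX}$ and $\mathsf{AG}$ is EXPTIME-hard [5, 15]. These operators are $\Box$ and $\mathsf R_\Box^\infty(\bot,\cdot)$, and every serial Kripke structure becomes a CGM when one agent chooses the successor. By (3), any infinite bound can replace $\infty$. ∎

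## 5 Comparing time limit bounds

### 5.1 Ordinal arithmetic within the logic

Write $\mathsf F^\Gamma\chi$ for $\mathsf U_\Box^\Gamma(\top,\chi)$ and $\mathsf G\chi$ for $\mathsf R_\Box^\infty(\bot,\chi)$. A schema is **simple** if it uses only Boolean connectives, $\Box$, $\mathsf G$ and the operators $\mathsf F^{x_i}$. Its truth depends only on the successor relation and the valuation, so we may work with serial Kripke structures. Write $\bar\Gamma\approx\bar\Delta$ if the same simple schemata are satisfiable under both tuples.

Put $\mathrm{rk}_\chi(q)=\infty$ if some infinite path from $q$ avoids $\chi$. Otherwise put $\mathrm{rk}_\chi(q)=0$ if $q\models\chi$, and
$$\mathrm{rk}_\chi(q)=\sup\{\mathrm{rk}_\chi(q')+1\mid q'\text{ is a successor of }q\}$$
if $q\not\models\chi$. This rank corresponds to the winning time label of [7]. By induction on the ordinal $\Gamma$, we have $q\models\mathsf F^\Gamma\chi$ if and only if $\mathrm{rk}_\chi(q)<\Gamma$.

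Let $\mathcal O_\alpha$ be the structure on $\{\xi\mid\xi\le\alpha\}$ with an edge from each ordinal to each smaller one, a loop at $0$, and one proposition symbol, true only at $0$. The state $\xi$ has rank $\xi$ for that symbol. Hence
$$\mathsf F^\alpha p\to\mathsf F^\beta p\ \text{ is valid if and only if }\ \alpha\le\beta.\tag{4}$$

For non-zero ordinals $\alpha$ and $\beta$ we also have
$$\mathsf F^{\alpha+\beta}\chi\ \equiv\ \mathsf F^\beta(\chi\vee\Box\mathsf F^\alpha\chi).\tag{5}$$
Indeed, $\chi'=\chi\vee\Box\mathsf F^\alpha\chi$ says that $\mathrm{rk}_\chi\le\alpha$. Both sides of (5) are true where $\mathrm{rk}_\chi<\alpha$ and false where $\mathrm{rk}_\chi=\infty$. At all other states, induction on the rank gives $\mathrm{rk}_\chi=\alpha+\mathrm{rk}_{\chi'}$.

Subtraction is handled by changing the model. If every state is given an extra successor of rank $\alpha$, then $\alpha$ is added on the left of every non-zero rank.

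**Lemma 5.1.** *Let $\bar\Gamma\approx\bar\Delta$ be $k$-tuples and let $i,j\le k$. Then:*

1. *$\Gamma_i\le\Gamma_j$ if and only if $\Delta_i\le\Delta_j$;*
2. *$(\bar\Gamma,1)\approx(\bar\Delta,1)$;*
3. *$(\bar\Gamma,\Gamma_i+\Gamma_j)\approx(\bar\Delta,\Delta_i+\Delta_j)$;*
4. *if $\Gamma_i<\Gamma_j$, then $(\bar\Gamma,-\Gamma_i+\Gamma_j)\approx(\bar\Delta,-\Delta_i+\Delta_j)$.*

*Proof.* The first claim follows from (4). For the second and third, eliminate $\mathsf F^{x_{k+1}}$ by $\mathsf F^1\chi\equiv\chi$ and by (5), respectively.

For the fourth, let $\varphi$ be a simple $(k+1)$-schema and let $u,r$ be new proposition symbols. Define a translation $*$ that fixes proposition symbols, commutes with Boolean connectives, and satisfies
$$(O\chi)^*=O(u\to\chi^*)\qquad\text{for }O\in\{\Box,\mathsf G,\mathsf F^{x_1},\dots,\mathsf F^{x_k}\},$$
$$(\mathsf F^{x_{k+1}}\chi)^*=\mathsf F^{x_j}\hat\chi,\qquad\text{where }\hat\chi=(u\wedge\chi^*)\vee(\neg u\wedge r).$$
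The schema $\rho=\neg\mathsf F^{x_i}r\wedge\Box\mathsf F^{x_i}r$ says that $\mathrm{rk}_r$ is exactly $x_i$. Put
$$\Phi=u\wedge\mathsf G(\neg u\to\Box\neg u)\wedge\mathsf G\big(u\to(\Diamond u\wedge\Diamond\neg u\wedge\Box(\neg u\to\rho))\big).$$
We show that $\varphi$ is satisfiable under $(\bar\Gamma,-\Gamma_i+\Gamma_j)$ if and only if the simple $k$-schema $\Phi\wedge\varphi^*$ is satisfiable under $\bar\Gamma$. This suffices, because $\Delta_i<\Delta_j$ and the same argument applies to $\bar\Delta$.

Suppose that $\Phi$ holds under $\bar\Gamma$ at a state of a structure $\mathcal M$, and discard the states not reachable from it. The $u$-states form a serial substructure $\mathcal N$, and no path returns to $\mathcal N$ after leaving it. We prove by induction on the subformulae $\chi$ of $\varphi$ that, for all $q$ in $\mathcal N$,
$$\mathcal N,q\models\chi\quad\text{if and only if}\quad\mathcal M,q\models\chi^*.$$
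The atomic and Boolean cases, and those of $\Box$ and $\mathsf G$, are immediate. For $\mathsf F^{x_l}\chi$ with $l\le k$, the successors outside $\mathcal N$ have rank $0$ for $u\to\chi^*$. They do not change any rank, since $\mathcal N$ is serial.

Consider $\mathsf F^{x_{k+1}}\chi$. If $\mathrm{rk}^{\mathcal N}_\chi(q)$ is $0$ or $\infty$, then $\mathrm{rk}^{\mathcal M}_{\hat\chi}(q)$ has the same value. In all other cases
$$\mathrm{rk}^{\mathcal M}_{\hat\chi}(q)=\Gamma_i+\mathrm{rk}^{\mathcal N}_\chi(q).$$
This follows by induction on the rank in $\mathcal N$. The state $q$ has successors outside $\mathcal N$, and each contributes $\Gamma_i+1$ to the supremum. A successor $q'$ in $\mathcal N$ contributes $1$ if its rank is $0$, and $\Gamma_i+\mathrm{rk}^{\mathcal N}_\chi(q')+1$ otherwise. Thus in every case $\mathrm{rk}^{\mathcal M}_{\hat\chi}(q)<\Gamma_j$ if and only if $\mathrm{rk}^{\mathcal N}_\chi(q)<-\Gamma_i+\Gamma_j$.

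So a model of $\Phi\wedge\varphi^*$ yields a model of $\varphi$. Conversely, take a model of $\varphi$ and make $u$ true at all its states. Add a copy of $\mathcal O_{\Gamma_i}$ in which $u$ is false and $r$ marks $0$, and add an edge from every old state to the top of this copy. Then $\Phi$ holds at every old state, and the equivalence above gives a model of $\Phi\wedge\varphi^*$. ∎

### 5.2 Additive types vs validities

**Theorem 5.2.** *For $k$-tuples $\bar\Gamma$ and $\bar\Delta$ of non-zero ordinals, the following are equivalent.*

1. *$\bar\Gamma$ and $\bar\Delta$ have the same additive type.*
2. *$\bar\Gamma$ and $\bar\Delta$ have the same coordinates in suitable scales.*
3. *The same $k$-schemata are valid under $\bar\Gamma$ and under $\bar\Delta$.*
4. *The same $k$-schemata without $\infty$ are valid under $\bar\Gamma$ and under $\bar\Delta$.*

*Proof.* Lemma 2.4 gives $1\Rightarrow2$, Proposition 4.3 gives $2\Rightarrow3$, and $3\Rightarrow4$ is trivial.

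Assume 4. Put $\varphi_1=p$ and $\varphi_{n+1}=p\vee\Box\varphi_n$, so that $\varphi_n\equiv\mathsf F^np$. By (4), the schema $\mathsf F^{x_i}p\leftrightarrow\varphi_n$ is valid exactly when $x_i$ has the value $n$. Hence the two tuples have the same finite entries in the same places. If all entries are finite, we are done. Otherwise $\Gamma_i$ and $\Delta_i$ are both infinite for some $i$. By (3), the operator $\mathsf G$ can then be written with $x_i$ in place of $\infty$, and so $\bar\Gamma\approx\bar\Delta$.

Consider all pairs of tuples obtained from $(\bar\Gamma,\bar\Delta)$ by finitely many of the extensions in claims 2–4 of Lemma 5.1. Let $h$ consist of the pairs of ordinals that occupy the same place in such a pair of tuples. Sequences of extensions can be performed one after another, so any finitely many members of $h$ occur together in one pair of tuples.

By claim 1 of the lemma, $h$ is therefore an order-preserving injective function. By construction, its domain is $\mathrm{cl}(\bar\Gamma)$, its range is $\mathrm{cl}(\bar\Delta)$, it preserves $1$ and addition, and it maps each $\Gamma_i$ to $\Delta_i$. ∎

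Let $L_\Gamma$ be the set of ATL-formulae that are valid in the $\Gamma$-bounded GTS.

**Corollary 5.3.** *We have $L_\Gamma=L_\omega$ for every infinite ordinal $\Gamma$. The logics $L_1,L_2,\dots,L_\omega$ are pairwise incomparable under inclusion.*

*Proof.* If $\Gamma$ is infinite, then $1,\Gamma$ is a scale in which $\Gamma$ has coordinates $(1,0)$. So Theorem 5.2 gives the first claim. The formula $\mathsf Fp\leftrightarrow\varphi_n$ belongs to $L_\Gamma$ exactly when $\Gamma=n$. By (4) and (5), the formula $\mathsf F(p\vee\Box p)\to\mathsf Fp$ belongs to $L_\Gamma$ exactly when $1+\Gamma=\Gamma$. ∎

**Corollary 5.4.** *Every $k$-tuple of non-zero ordinals has the same validities as some $k$-tuple of ordinals below $\omega^{k+1}$.*

*Proof.* Take coordinates as in Lemma 2.4 and read them in the scale $1,\omega,\dots,\omega^d$. ∎

**Example 5.5.** The pairs $(\omega,\omega^2)$ and $(\omega+1,\omega_1)$ have the same validities, since each becomes a scale when $1$ is put in front. On the other hand, consider
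$$(\omega^2,\ \omega^2+\omega,\ \omega^2+\omega\cdot2)\quad\text{and}\quad(\omega^2,\ \omega^2+\omega,\ \omega^2+\omega\cdot3).$$
These triples satisfy the same inequalities between finite sums of their entries and $1$. Yet their validities differ, because only the first satisfies $-\Gamma_1+\Gamma_2=-\Gamma_2+\Gamma_3$. Thus subtraction cannot be omitted from Definition 2.2.

### Concluding remarks

The validities of ATL with ordinal time limit bounds determine the additive type of the bounds, and are determined by it. In particular, the set of validities studied in [8, 9] is not specific to finite time limits. It is the logic of every fixed infinite bound.

Two features of the setting matter for this conclusion. First, it concerns single formulae. The infinite set $\{\mathsf Fp\}\cup\{\neg\varphi_n\mid n\ge1\}$ is satisfiable in the $\Gamma$-bounded GTS exactly when $\Gamma>\omega$. We have not classified bounds by their consequence relations.

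Second, each time limit in ATL decreases at every transition. This can fail in the bounded $\mu$-calculus of [12]. The $\Gamma$-th approximant of $\mu Z.\,p\vee\Box(p\vee\Box Z)$ is $\mathsf F^{2\cdot\Gamma}p$, which is equivalent to $\mathsf F^\Gamma p$ exactly when $\Gamma$ is a limit ordinal. Hence $\omega$ and $\omega+1$ already give different validities there.

## Appendix: Technical proofs

### Proof of Lemma 3.3

We use the following classical fact about Muller games [3, 11]; see also [10]. Suppose that each move in a game graph of size $W$ carries a subset of $K$ colours, and that a table gives the winner of an infinite play from the set of colours occurring infinitely often. Then one player has a finite-memory winning strategy, and the winner can be computed in time $(W\cdot K!)^{O(K)}$.

Extend the positions by recording which clocks are currently in a lap, and the order, with ties, in which these laps began. The record is updated deterministically and has at most $(m+1)^m$ values. Colour each move with:

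- the clocks that it interrupts;
- the target sets that it enters;
- the pairs $(c,c')$ such that, after the move, both clocks are in laps and the lap of $c$ began first.

In an infinite play, a clock has an infinite lap if and only if it is interrupted finitely often. For two such clocks, the colour $(c,c')$ occurs infinitely often if and only if the infinite lap of $c$ began first. Hence the colours occurring infinitely often determine the winner according to Definition 3.2. The fact applies with $K=O(m^2)$, and the record can be kept in the finite memory of the resulting strategy. ∎

### Proof of Proposition 4.2

Throughout, $\psi$ and $\theta$ denote the first and second arguments of the until- or release-formula under discussion.

**From a model to a strategy.** We first note the following.

> $(\star)$ If $S'$ is compatible and $q\in\bigcirc_\tau Z_\tau$ for every $\tau\in S'$, then some successor of $q$ lies in all the sets $Z_\tau$.

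To see this, combine the witnessing actions of the disjoint coalitions. If no modality $[B]$ occurs, extend them arbitrarily to a profile. Otherwise extend them to a joint action of $B$, and complete it by the definition of $[B]$.

Suppose that $\varphi$ is true at some state. Starting from that state, Eloise keeps at each of her positions $S$ a state $q$ such that, for all $\tau\in S$:

- if $\tau=\bigcirc\chi$, then $q\models\chi$;
- if $\tau$ is a clock with present value $\gamma$, then $q\models\tau[\gamma]$;
- if $\tau$ has bound $\infty$, then $q\models\tau$.

She plays $H=\{\chi\in\mathrm{Sub}\mid q\models\chi\}$. The conditions of Definition 4.1 hold by (1), (2) and the fixed point equations. We now specify her clock values. For each demand $\tau$ that Abelard may select, we also specify a set $Z_\tau$ with $q\in\bigcirc_\tau Z_\tau$.

- For $\tau=\bigcirc\chi$, take $Z_\tau=\|\chi\|$.
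- Let $\tau$ be a bounded until-formula. Eloise must choose a value below $\beta$, where $\beta$ is the present value if $\tau\in S$, and $\ell(\tau)$ otherwise. In both cases $q\models\tau[\beta]$ and $q\not\models\theta$. By (1), there is $\gamma<\beta$ with $q\models\bigcirc_\tau\tau[\gamma]$. She chooses this $\gamma$, and we take $Z_\tau=\|\tau[\gamma]\|$.
- Let $\tau$ be a bounded release-formula. If Abelard selects it, he chooses a value $\gamma<\beta$, where $\beta$ is $\ell(\tau)$ if $\tau\in H$, and the present value otherwise. In both cases $q\models\tau[\beta]$ and $q\not\models\psi$. By (2), we may take $Z_\tau=\|\tau[\gamma]\|$.
- For a release-formula with bound $\infty$, take $Z_\tau=\|\tau\|$.
- For an until-formula with bound $\infty$, let $\xi_\tau(q)$ be the least $\xi$ with $q\in f(f^\xi)$. Since $q\not\models\theta$, we may take $Z_\tau=f^{\xi_\tau(q)}$.

After Abelard moves to $S'$, Eloise passes to a successor given by $(\star)$. This preserves the invariant, so she is never stuck. Whenever an until-formula $\tau$ with bound $\infty$ belongs to $S'$, the ordinal $\xi_\tau$ decreases. Hence every infinite play visits all target sets infinitely often.

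**From a strategy to a model.** Let $\sigma$ be a winning strategy of Eloise. The states of the model are the finite plays $w$, including clock values, that follow $\sigma$ and end with a move of Eloise. Let $(S_w,H_w)$ be the last position of $w$, and let $D_w$ be its set of demands. A symbol $p$ is true at $w$ if and only if $p\in H_w$.

For a bounded $\tau\in S_w\cup H_w$, define $\beta_w(\tau)\le\ell(\tau)$ as follows.

- For until, it is the value of $\tau$ before Eloise's last move if $\tau\in S_w$, and $\ell(\tau)$ otherwise.
- For release, it is $\ell(\tau)$ if $\tau\in H_w$, and the present value of $\tau$ otherwise.

We next define the **options** at $w$. A bounded release-formula $\tau\in D_w$ gives an option $(\tau,\gamma)$ for each $\gamma<\beta_w(\tau)$, with one exception. If $\bigcirc_\tau=\Box$, then $\beta_w(\tau)$ is finite by the normal form, and we keep only the largest such $\gamma$, if there is one. Every other demand $\tau$ gives a single option $(\tau,*)$. An option is *positive* if its modality has the form $\langle A\rangle$, and *negative* otherwise.

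An action of an agent at $w$ consists of a vote and a finite set of negative options. The vote is either a positive option or blank. An action profile **selects**:

- each positive option for which all members of its coalition vote, and thus every positive option with the empty coalition;
- a negative option $o$ with modality $[B]$, if the symmetric difference of the agents' finite sets is $\{o\}$ and the coalitions of all selected positive options are contained in $B$.

No formula occurs in two selected options, and the selected formulae form a compatible set. So the selected options describe a legal move of Abelard, including his clock values. The outcome of the profile is $w$ extended by this move and by the reply of $\sigma$. This defines a CGM.

For an option $o$ of $\tau$ at $w$, let $Z_o$ be the set of outcomes of the profiles that select $o$. Then
$$w\in\bigcirc_\tau Z_o,\qquad\text{and}\qquad\tau\in S_{w'}\ \text{ for all }w'\in Z_o.\tag{6}$$
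The second claim is immediate. For the first, if $o$ is positive, its coalition votes for it. If $o$ has modality $[B]$, then $B\ne\mathrm{Agt}$. Given any joint action of $B$, the other agents vote blank, and one of them adjusts the symmetric difference to $\{o\}$.

We prove by induction on $\chi\in\mathrm{Sub}$ that $\chi\in H_w$ implies $w\models\chi$, for all $w$. Literals and Boolean connectives are covered by condition 1 of Definition 4.1. Formulae $\bigcirc\chi'$ are covered by (6) and condition 2. Four cases remain.

*Bounded until.* We show by induction on $\beta=\beta_w(\tau)$ that $\tau\in S_w\cup H_w$ implies $w\models\tau[\beta]$. If $\theta\in H_w$, this follows from (1). Otherwise $\psi\in H_w$ and $\tau\in D_w$, and Eloise has given $\tau$ a value $\gamma<\beta$. Every $w'\in Z_{(\tau,*)}$ has $\beta_{w'}(\tau)=\gamma$, and hence satisfies $\tau[\gamma]$. By (6) and (1), $w\models\tau[\beta]$. As $\beta\le\ell(\tau)$, also $w\models\tau$.

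*Bounded release.* We show by induction on $\beta$ that $w\models\tau[\beta]$ whenever $\tau\in S_w\cup H_w$ and $\beta\le\beta_w(\tau)$. We have $\theta\in H_w$, so by (2) we are done if $\psi\in H_w$. Otherwise $\tau\in D_w$. For each $\gamma<\beta$ there is an option $o=(\tau,\gamma')$ with $\gamma'\ge\gamma$. Every $w'\in Z_o$ has $\beta_{w'}(\tau)\ge\gamma'$, and hence satisfies $\tau[\gamma]$. By (6) and (2), $w\models\tau[\beta]$. If $\tau\in H_w$, we may take $\beta=\ell(\tau)$.

*Release with bound $\infty$.* By condition 4 and (6), the set $Y=\{w\mid\tau\in S_w\cup H_w\}$ satisfies $Y\subseteq g(Y)$. Hence $Y\subseteq g^\infty$.

*Until with bound $\infty$.* Suppose that $\tau\in S_w\cup H_w$ but $w\not\models\tau$. Then $\theta\notin H_w$, so $\psi\in H_w$ and $\tau\in D_w$. By the fixed point equation, $w\not\models\bigcirc_\tau\tau$. By (6), some successor $w'$ has $\tau\in S_{w'}$ and $w'\not\models\tau$. Iterating gives an infinite play that follows $\sigma$ and visits the target set of $\tau$ only finitely often. This is a contradiction.

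The induction is complete. By condition 2, Eloise's first move puts $\varphi$ in $H$, so $\varphi$ is true at the corresponding state. ∎
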